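# Large random economies that forget their idle technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a competitive economy with $C$ commodities in which random linear technologies are invented one at a time, and a technology that is not in use is lost for good. Technologies are Gaussian and efficient, and there is one consumer with quadratic utility and a fixed endowment. If idle technologies are kept, the variance of prices is known to vanish linearly at $n=2$ inventions per commodity. We prove that if they are lost, then in the limit $C\to\infty$ the transition moves to a finite $n_*>4$, and below it the economy obeys a single integral equation. The variance of prices vanishes as $(n_*-n)^{1/a}$, where $a\approx0.234$ is the root of an explicit equation.

## 1. Introduction

Technological progress is often pictured as the growth of a book of blueprints. Pages are added and none is torn out, so a method that does not pay today can be taken up when prices change. An economy whose know-how resides in its operating firms has no such book. An invention that finds no use is dropped, and a firm that closes takes its technology with it.

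The random economies of De Martino, Marsili and Pérez Castillo [1] make it possible to ask how much this matters. Their model, developed further in [2, 3], has $N$ random linear technologies acting on $C$ commodities. For efficient technologies it has a phase transition at $n=N/C=2$, the threshold of Wendel and Cover [4, 5], where the differences between prices disappear. In [1] the dependence on $N$ is read as a history of innovation. This reading relies on the book of blueprints: below the transition half of the technologies are idle, and any of them may be called back.

Such returns are common. Tikhonov and Monasson [6] computed their probability by the replica method in a closely related model of resource competition. When they are forbidden, the state depends on the order of arrivals, and no single optimization problem describes it. Sequential arrival followed by elimination is a classical protocol in ecology [7], and a similar step occurs in Wolfe's nearest point algorithm [8]. The closest work we know is that of Mahadevan and Fisher [9], who study high-dimensional ecosystems with permanent extinctions by simulation, scaling arguments and dynamical mean field theory. Their main concern is the steady state produced by non-reciprocal interactions. We know of no earlier determination, rigorous or heuristic, of what becomes of the transition at $n=2$.

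We answer this question by showing that: i) below the transition, the scales of production are distributed like Brownian motions absorbed at zero, with entry sizes and a clock fixed by one integral equation; ii) the transition survives, but takes more than twice as many inventions; iii) its critical exponents change, and the divergence of the scales of production found in [1] disappears. Diffusion with an exit barrier is familiar in the theory of firm growth, where it is driven by assumed productivity shocks [10]. Here it comes from market clearing alone.

Section 2 defines the model, Section 3 gives its solution, and Section 4 describes the critical point. Section 5 compares the economies with and without memory, and Section 6 concludes. The proofs are in the appendices and do not use replicas.

Throughout, the technologies are Gaussian and efficient ($\epsilon=0$ in the notation of [1]), and the utility is quadratic. This is the form to which [1] reduces a general utility near its transition. It also describes smooth concave utilities when the spread of endowments is sent to zero before $C\to\infty$ (Appendix F).

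## 2. The model

Put $d=C-1$ and let $H$ be the $d$-dimensional space of vectors in $\mathbb R^C$ whose components sum to zero. The technologies $q_1,q_2,\dots$ are independent centred Gaussian vectors in $H$ with covariance $I/d$. Firm $i$, run at scale $s_i\ge0$, has net output $s_iq_i$.

The consumer has utility $U(x)=\sum_c u(x^c)$ with $u(x)=\alpha x-x^2/2$. The endowment is $x_0=\bar x\mathbf 1-b$, where $b\in H$ is any nonzero vector independent of the technologies. We choose units so that $|b|^2=d$. Positivity of consumption and prices is not imposed. It holds automatically if $\bar x$ and $\alpha-\bar x$ exceed $|b|$.

Suppose that a set $B$ of technologies is available. As in [1], the competitive equilibrium maximizes $U(x_0+\sum_{i\in B}s_iq_i)$. Equivalently, it solves

$$\min_{s_i\ge0,\ i\in B}|p|^2,\qquad p=b-\sum_{i\in B}s_iq_i. \tag{1}$$

Consumption is $\bar x\mathbf 1-p$, and the price of commodity $c$ is $\alpha-\bar x+p^c$. Thus $|p|^2/d$ is both the variance of prices and the fraction of the initial welfare gap that remains. The unit profit of firm $i$ is $q_i\cdot p$, and the equilibrium is characterized by

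$$q_i\cdot p\le0\quad(i\in B),\qquad\text{with equality if }s_i>0. \tag{2}$$

The economy starts with no firms. When technology $N$ is invented, the available set consists of the currently active firms and the newcomer. The economy moves to the equilibrium (1) for this set. The firms with $s_i>0$ form the new active set $A$, and **all other technologies are discarded permanently**. If $|A|$ reaches $d$, then $p=0$ and we stop the process.

A heuristic argument indicates what to expect. An invention is profitable with probability $1/2$, so $nC$ inventions give about $tC$ entries, where $t=n/2$. Write $\mu=1-|A|/d$ for the fraction of directions in $H$ that no firm covers, and $R=|p|^2/d$.

If the constraints $s_i\ge0$ are ignored, an entry adds one regressor to a least squares problem. The newcomer starts at scale about $|\xi|\sqrt R/\mu$, with $\xi$ standard Gaussian. On average $R$ falls by $R/(\mu d)$, and each incumbent receives a centred shock of variance about $R/(\mu^3d)$. A firm should therefore perform a random walk until its scale reaches zero. The difficulty is that the survivors are selected by the whole history, and every exit disturbs all the other firms.

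## 3. The solution and its general properties

Given a positive function $\mu(t)$, define

$$\tau(t)=\int_0^t\frac{dt'}{\mu(t')},\qquad R=e^{-\tau},\qquad \sigma=\frac{\sqrt R}{\mu},\qquad V(t)=\int_0^t\frac{\sigma(t')^2}{\mu(t')}\,dt'. \tag{3}$$

Here $\sigma$ is the typical size of an entrant and $V$ is the accumulated variance of the shocks.

Start a Brownian motion at $\sigma|\xi|$, absorb it at zero, and run it for time $W$. By the reflection principle, its density on $s>0$ is

$$Q(s;\sigma,W)=\sqrt{\frac{2}{\pi(\sigma^2+W)}}\;e^{-s^2/[2(\sigma^2+W)]}\;\operatorname{erf}\!\left(\frac{s\sigma}{\sqrt{2W(\sigma^2+W)}}\right). \tag{4}$$

This density has mass $\frac2\pi\arctan(\sigma/\sqrt W)$ and first moment $\sigma\sqrt{2/\pi}$. Counting the survivors of all past entries gives

$$1-\mu(t)=\frac2\pi\int_0^t\arctan\frac{\sigma(t')}{\sqrt{V(t)-V(t')}}\,dt'. \tag{5}$$

**Theorem 1.** *There are a finite $t_*$ and a continuously differentiable solution $\mu:[0,t_*)\to(0,1]$ of (3) and (5) such that $\mu\to0$ and $R\to0$ as $t\uparrow t_*$. It is strictly decreasing and strictly convex.*

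*The solution is unique in the following sense. If $\bar t\le t_*$, $\delta>0$, and a measurable function $[0,\bar t)\to[\delta,1]$ satisfies (5) almost everywhere, then it equals $\mu$ almost everywhere.*

From now on $\mu,R,\sigma,V$ refer to this solution, and $n_*=2t_*$.

**Theorem 2.** *Consider the economy of Section 2 after $N$ inventions, and let $C\to\infty$ with $N/C\to n=2t$. The following limits hold in probability.*

*(a) If $n<n_*$, then $|A|/C\to1-\mu(t)$ and $|p|^2/d\to R(t)>0$.*

*(b) If $n<n_*$, $N_1\le N$ and $N_1/C\to2t_1$, then*

$$\frac1C\sum_{i\in A,\ i\le N_1}\delta_{s_i}\ \longrightarrow\ \left[\int_0^{t_1}Q\big(s;\sigma(t'),V(t)-V(t')\big)\,dt'\right]ds \tag{6}$$

*weakly, and the first moments converge.*

*(c) If $n\ge n_*$, then $|p|^2/d\to0$.*

Taking $N_1=N$ in (6) gives the density of the scales of all active firms, which we call $Q_t(s)$. Varying $N_1$ resolves this density by date of birth. In particular, the integrand of (5), with its factor $2/\pi$, is the surviving fraction of the firms born at time $t'$.

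Since $\sigma\,dt=e^{-\tau/2}d\tau$, the first moment in (6) is explicit:

$$\frac1C\sum_{i\in A,\ i\le N_1}s_i\ \longrightarrow\ \sqrt{\frac8\pi}\,\Big(1-\sqrt{R(t_1)}\Big). \tag{7}$$

The right side does not depend on $t$. Throughout the phase $n<n_*$, a cohort loses members but keeps its total scale.

## 4. The solution: the critical point

The number of active firms per commodity grows at rate $-\mu'(t)$. Hence $h=1+\mu'$ is the number of exits per entry. By Theorem 1 it increases with time, and its final value determines the critical behaviour.

**Theorem 3.** *The equation*

$$1-a=\frac{\sqrt{1-2a}}{\pi}\int_0^1\frac{(1-x)^{-a/(1-2a)}}{\sqrt x\,(1-2a+x)}\,dx \tag{8}$$

*has exactly one root in $(0,1/3)$, and this root satisfies $1-\sqrt{2/3}<a<1/4$. There are constants $c_1,c_2>0$ such that the following hold.*

*(a) The number of exits per entry increases from $0$ to $1-a$. As $t\uparrow t_*$,*

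$$\mu(t)\sim a\,(t_*-t),\qquad R(t)\sim c_1(t_*-t)^{1/a}.$$

*(b) The critical ratio satisfies*

$$4<\frac{\pi}{\arctan\sqrt{1-2a}}<n_*<\frac2a .$$

*(c) As $t\uparrow t_*$, $Q_t$ converges pointwise on $s>0$ to a probability density $Q_*$, and*

$$Q_*(s)\sim c_2\,s^{-(1-4a)/(1-2a)}\qquad(s\to0).$$

Numerically $a\approx0.234$. The exponent of $R$ is then about $4.28$, the bounds on $n_*$ are about $4.98$ and $8.56$, and $Q_*$ diverges roughly as $s^{-0.12}$. The proofs do not use these decimals. The value of $n_*$ is determined by (5), but we have no closed form for it.

Scaling alone does not fix $a$. Equation (8) expresses a balance between entries and the exits of firms of all ages. In Barenblatt's terminology [11], the approach to the critical point is self-similar of the second kind.

## 5. Discussion

The table compares our results with the formulas of [1], specialized to $\epsilon=0$, quadratic utility and our units.

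| | Idle technologies kept | Idle technologies lost |
|---|---|---|
| Critical ratio | $2$ | $n_*>4$ |
| Variance of prices | $1-n/2$ | of order $(n_*-n)^{1/a}$ near $n_*$ |
| Total scale per commodity | $n/\sqrt{\pi(2-n)}$ | $\sqrt{8/\pi}\,(1-\sqrt R)$ |
| Scales near the transition | half-Gaussian, diverging width | finite limit, power law at small $s$ |

In both economies half of the new inventions are profitable below the transition. The difference lies in what happens when prices move. With memory, the firms that close are offset by idle technologies that become profitable. Without it, exits are not compensated, and close to $n_*$ there are more than three exits for every four entries.

This bears on the proposal in [1] that innovation drives the economy towards its critical point. One argument given there is that, for $n<2$, an invention raises the average scale of the technologies that already exist. By (7), this effect is zero to leading order when idle technologies are lost. In the present setting, the complementarity between old and new technologies therefore requires memory.

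The other argument in [1] rests on an abrupt fall in the returns to invention at the threshold. Measured by welfare, the return $-dR/dn$ equals $1/2$ up to $n=2$ when idle technologies are kept. When they are lost it equals $R/(2\mu)$, which fades as $(n_*-n)^{1/a-1}$, with an exponent larger than $3$.

## 6. Conclusions

For efficient Gaussian technologies and quadratic utility, the economy without memory can be solved exactly up to its transition. Prices are still equalized, in the large economy limit, after a finite number of inventions per commodity. Both the location and the exponents of the transition differ from those of the static model.

Some questions remain open. For $n\ge n_*$ we have proved only that the variance of prices tends to zero. We have not shown that $p$ becomes exactly zero after $(n_*+o(1))C$ inventions, nor described the firms beyond $n_*$. We expect $a$ to be the same for other smooth utilities with a fixed spread of endowments, but have not proved this. The case $\epsilon>0$ needs a further idea, because the shocks to incumbents then acquire a drift.

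# Appendices

Appendices A–C prove Theorem 2, assuming Theorem 1. Appendices D and E are deterministic and independent of A–C. They prove Theorems 1 and 3.

## A. The method

Almost surely any $d$ technologies are linearly independent, and $b$ is not in the span of fewer than $d$ of them. So $p\ne0$ while $|A|<d$.

By (2), an invention with $q\cdot p\le0$ changes nothing. An invention with $q\cdot p>0$ becomes active, since the old equilibrium is no longer optimal. Each case has conditional probability $1/2$. We may therefore count time in entries and write the $j$-th entrant as $g_j=\pm z_j$. Here the $z_j$ are independent $\mathcal N(0,I/d)$ vectors, and the sign makes $g_j$ profitable. Until the process stops, $N$ inventions give $N/2+o_P(d)$ entries.

Let $A_j,s_j,p_j$ be the state after $j$ entries, and let $\mathcal F_j$ be the history. Put

$$\mu_j=1-|A_j|/d,\qquad R_j=|p_j|^2/d,\qquad \sigma_j=\sqrt{R_j}/\mu_j .$$

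The old equilibrium always remains feasible, so $R_j$ is nonincreasing and at most $1$. Also $\mu_j+j/d$ is nondecreasing.

Fix $0<T<t_*$ and $0<\delta<\mu(T)$. Let $J$ be the smaller of $\lfloor Td\rfloor$ and the first $j$ with $\mu_j<\delta$. We consider only the steps $j\le J$, for which $\mu_{j-1}\ge\delta$. Constants $c$ may depend on $T$ and $\delta$.

Firm indices are now written as superscripts. Vectors and matrices indexed by firms are padded with zeros to size $\lfloor Td\rfloor$. Let $G$ have columns $g_i$, with $g_i=z_i$ for $i>J$, and put $M=G^{\mathsf T}G$. Signs do not affect singular values, so $\|M\|\le c$ with probability tending to one.

For a set $A$ with $|A|\le d$, let $K_A$ be the padded inverse of the principal submatrix $M_A$, and put $K_j=K_{A_j}$. The number $x^{\mathsf T}K_Ax$ is the maximum of $2x\cdot s-|Gs|^2$ over $s$ supported on $A$. Hence $K_A\preceq K_B$ whenever $A\subset B$.

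**One entry.** Write $g_j=Gv_j+g_j^\perp$, with $v_j$ supported on $A_{j-1}$ and $g_j^\perp$ orthogonal to the incumbents. With $\mathbf e_j$ the $j$-th unit vector, define

$$\gamma_j=|g_j^\perp|^2,\qquad \zeta_j=\frac{g_j\cdot p_{j-1}}{\gamma_j},\qquad y_j=\mathbf e_j-v_j .$$

By (2), $p_{j-1}$ is orthogonal to the incumbents. The choice of sign therefore involves only the orthogonal component of $z_j$. Given $\mathcal F_{j-1}$, it follows that:

- $v_j$ has law $\mathcal N(0,K_{j-1}/d)$ and is independent of $(\gamma_j,\zeta_j)$;
- $d\gamma_j$ is chi-squared with $d\mu_{j-1}$ degrees of freedom;
- $g_j\cdot p_{j-1}=\sqrt{R_{j-1}}\,|\xi_j|$, with $\xi_j$ standard Gaussian.

In particular, each fixed conditional moment of $1/\gamma_j$ and of $\zeta_j$ is bounded for large $d$. Also $\zeta_j-\sigma_{j-1}|\xi_j|$ is $O(d^{-1/2})$ in conditional $L^2$.

Let $B_j=A_{j-1}\cup\{j\}$. The unconstrained least squares solution on $B_j$ is $s_{j-1}+\zeta_jy_j$, because its residual $p_{j-1}-\zeta_jg_j^\perp$ is orthogonal to every $g_i$ with $i\in B_j$. Define the correction $r_j$ due to exits, and its cost $\ell_j$, by

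$$s_j=s_{j-1}+\zeta_jy_j+r_j,\qquad \ell_j=|Gr_j|^2. \tag{9}$$

Pythagoras' theorem gives

$$R_j=R_{j-1}\Big(1-\frac{\xi_j^2}{d\gamma_j}\Big)+\frac{\ell_j}{d}. \tag{10}$$

Block inversion gives $K_{B_j}=K_{j-1}+y_jy_j^{\mathsf T}/\gamma_j$. Put $D_j=K_{B_j}-K_j\succeq0$. Summing over the steps, we obtain

$$K_j+\sum_{k\le j}D_k=Z_j,\qquad\text{where}\quad Z_j=\sum_{k\le j}\frac{y_ky_k^{\mathsf T}}{\gamma_k}\preceq Z:=Z_J. \tag{11}$$

This identity is the basis of the proof. It bounds the effect of all the exits, which depend on the history in a complicated way, by a sum over entries, each of which is conditionally Gaussian.

## B. The effect of exits

The first estimate follows a spectral quantity through random rank-one updates, an idea used for covariance matrices in [12].

**Lemma 1.** *We have $\mathbb E\operatorname{tr}Z^2=O(d)$. Consequently $\mathbb E\operatorname{tr}Z=O(d)$ and $\|Z\|=O_P(\sqrt d)$.*

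*Proof.* Expanding the square,

$$\operatorname{tr}Z_j^2=\operatorname{tr}Z_{j-1}^2+\frac{2\,y_j^{\mathsf T}Z_{j-1}y_j}{\gamma_j}+\frac{|y_j|^4}{\gamma_j^2}.$$

Write $K=K_{j-1}$. Since $0\preceq K\preceq Z_{j-1}$, we have $\operatorname{tr}K^2\le\operatorname{tr}KZ_{j-1}\le\operatorname{tr}Z_{j-1}^2$. Row $j$ of $Z_{j-1}$ is zero, so the conditional mean of $y_j^{\mathsf T}Z_{j-1}y_j$ is $\operatorname{tr}(KZ_{j-1})/d$. The conditional mean of $|y_j|^4$ is at most

$$2+6(\operatorname{tr}K/d)^2\le2+6\operatorname{tr}K^2/d .$$

By the independence of $y_j$ and $\gamma_j$, on the event $\{j\le J\}\in\mathcal F_{j-1}$ we get

$$\mathbb E[\operatorname{tr}Z_j^2\mid\mathcal F_{j-1}]\le(1+c/d)\operatorname{tr}Z_{j-1}^2+c .$$

Iterating over at most $Td$ steps proves the first claim. The others follow from $(\operatorname{tr}Z)^2\le Td\operatorname{tr}Z^2$ and $\|Z\|^2\le\operatorname{tr}Z^2$. ∎

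Let $\ell=\sum_{j\le J}\ell_j$ and $\rho_j=\sum_{k\le j}r_k$. The next lemma shows that exits have a negligible cumulative effect on most firms.

**Lemma 2.** *We have $\ell=O_P(\log^2d)$ and*

$$\sum_i\max_{j\le J}(\rho_j^i)^2=O_P(d^{3/4}\log^2d).$$

*Proof.* Define $m_j^i=-g_i\cdot p_j$ for $i\in B_j$, and $m_j^i=0$ otherwise. By (2), $m_j$ is nonnegative and supported on the exit set $B_j\setminus A_j$.

The unconstrained residual is $p_j+Gr_j$, and it is orthogonal to the technologies in $B_j$. Hence $m_j=M_{B_j}r_j$. Since $K_jm_j=0$, this gives

$$r_j=D_jm_j,\qquad \ell_j=m_j\cdot r_j=m_j^{\mathsf T}D_jm_j,\qquad |m_j|^2\le\|M\|\,\ell_j. \tag{12}$$

For an exiting firm, (9) gives $r_j^i=\zeta_jv_j^i-s_{j-1}^i\le\zeta_j|v_j^i|$. Apply the Cauchy–Schwarz inequality to $\ell_j=m_j\cdot r_j$ and use the last bound in (12). The result is

$$\ell_j\le\|M\|\sum_{i\in B_j\setminus A_j}(\zeta_jv_j^i)^2 .$$

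Gaussian and chi-squared tail bounds show that, with probability tending to one,

$$\zeta_j^2\le c\log d,\qquad (v_j^i)^2\le c\,\frac{K_{j-1}^{ii}}d\log d\le c\,\frac{Z^{ii}}d\log d$$

for all $i$ and all $j\le J$. Each firm exits at most once. Therefore $\ell\le c\,(\operatorname{tr}Z/d)\log^2d$ with probability tending to one, and the first claim follows.

For any vector $x$ and any set $I$ of steps, (11) and (12) give

$$\sum_{j\in I}|x\cdot r_j|\le\sum_{j\in I}(x^{\mathsf T}D_jx)^{1/2}\ell_j^{1/2}\le(x^{\mathsf T}Zx)^{1/2}\Big(\sum_{j\in I}\ell_j\Big)^{1/2}. \tag{13}$$

This inequality holds pathwise, so $x$ and $I$ may be random. In particular, $|\rho_j|^2\le\|Z\|\ell$ for every $j$.

Let $L=\lceil d^{1/4}\rceil$. For $k=0,\dots,L$, let $j_k$ be the first $j\ge0$ with $\ell_1+\dots+\ell_j\ge k\ell/L$. Given $j\le J$, take the largest $k$ with $j_k\le j$. The steps in $(j_k,j]$ have total cost at most $\ell/L$, so (13) with $x=\mathbf e_i$ yields

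$$\max_{j\le J}(\rho_j^i)^2\le2\sum_{k=0}^L(\rho_{j_k}^i)^2+\frac{2Z^{ii}\ell}L .$$

The sum over $i$ is at most $2(L+1)\|Z\|\ell+2\ell\operatorname{tr}Z/L$. Lemma 1 completes the proof. ∎

Finally, selection does not change the variance of the shock felt by a typical survivor. The reason is that spectral statistics concentrate at speed $d^2$ [13], while the number of possible sets of survivors is only exponential in $d$.

**Lemma 3.** *In probability,*

$$\max_{j<J}\ \frac1d\sum_{i\in A_j}\Big|K_j^{ii}-\frac1{\mu_j}\Big|\to0 .$$

*Proof.* Put $\eta=d^{-1/6}$. Fix deterministic sets $S\subset A\subset\{1,\dots,\lfloor Td\rfloor\}$ with $k=|A|\le(1-\delta)d$. Define

$$\Lambda=(M_A+\eta)^{-1},\qquad \varphi_{S,A}=\sum_{i\in S}\Lambda^{ii}.$$

Changing the signs of columns does not change $\varphi_{S,A}$, so we may compute it from the independent vectors $z_i$.

Its gradient with respect to the submatrix $G_A$ is $-2G_A\Lambda P_S\Lambda$, where $P_S$ is the coordinate projection. Since $\|G_A\Lambda\|\le1/(2\sqrt\eta)$, the gradient has Frobenius norm at most $\eta^{-3/2}\sqrt d$. Thus $\varphi_{S,A}$ is an $\eta^{-3/2}$-Lipschitz function of standard Gaussian variables. Gaussian concentration [14] gives

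$$\mathbb P\big(|\varphi_{S,A}-\mathbb E\varphi_{S,A}|>\eta d\big)\le2e^{-\eta^5d^2/2}=2e^{-d^{7/6}/2}.$$

There are at most $3^{Td}$ pairs $(S,A)$. With probability tending to one, none of them deviates by more than $\eta d$.

For deterministic $A$, the inverse Wishart moments [15] are

$$\mathbb EM_A^{-1}=\frac d{d-k-1}\,I,\qquad \mathbb EM_A^{-2}=\frac{d^2(d-1)}{(d-k)(d-k-1)(d-k-3)}\,I .$$

Since $0\preceq M_A^{-1}-\Lambda\preceq\eta M_A^{-2}$, we obtain $\mathbb E\varphi_{S,A}=|S|/(1-k/d)+O(\eta d)$.

Now apply the same matrix inequality to the random set $A_j$, for which $\operatorname{tr}K_j^2\le\operatorname{tr}Z^2$. With probability tending to one, for all $j<J$ and all $S\subset A_j$,

$$\Big|\sum_{i\in S}\big(K_j^{ii}-1/\mu_j\big)\Big|\le c\eta d+\eta\operatorname{tr}Z^2 .$$

Take for $S$ the set of positive terms and then the set of negative terms, and use Lemma 1. ∎

## C. The limit $C\to\infty$

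**Approximate equations.** The conditional mean of $\xi_j^2/\gamma_j$ is $1/\mu_{j-1}$, and its conditional variance is bounded. Hence (10), Lemma 2 and Doob's inequality give

$$R_j=1-\frac1d\sum_{k<j}\frac{R_k}{\mu_k}+o_P(1), \tag{14}$$

uniformly in $j\le J$.

Fix a real $\omega$, on which constants may now depend. Put

$$F_j=\frac1d\sum_i\big(e^{\mathrm i\omega s_j^i}-1\big),\qquad \psi(\sigma)=\mathbb E\,e^{\mathrm i\omega\sigma|\xi|}-1 .$$

Only active firms contribute to $F_j$. We claim that, uniformly in $j\le J$,

$$F_j=\frac1d\sum_{k<j}\Big[\psi(\sigma_k)-\frac{\omega^2\sigma_k^2}{2\mu_k}\big(F_k+1-\mu_k\big)\Big]+o_P(1). \tag{15}$$

Let $Y_j=\sum_{k\le j}\zeta_ky_k=s_j-\rho_j$, and define $\Phi_j$ like $F_j$ with $Y_j$ in place of $s_j$. By Lemma 2, $d^{-1}\sum_i|Y_j^i-s_j^i|=o_P(1)$ uniformly in $j$. In particular $\Phi_j-F_j=o_P(1)$.

Given $\mathcal F_{j-1}$ and $\zeta_j$, the mean of $\Phi_j-\Phi_{j-1}$ is exactly

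$$\frac{e^{\mathrm i\omega\zeta_j}-1}d+\frac1d\sum_{i\in A_{j-1}}e^{\mathrm i\omega Y_{j-1}^i}\Big(e^{-\omega^2\zeta_j^2K_{j-1}^{ii}/(2d)}-1\Big). \tag{16}$$

Linearize the last exponential and average over $\zeta_j$. The linearization error is at most $c\operatorname{tr}Z^2/d^3$ per step. Then replace $K_{j-1}^{ii}$ by $1/\mu_{j-1}$ using Lemma 3, $Y$ by $s$ using Lemma 2, and $\zeta_j$ by $\sigma_{j-1}|\xi_j|$. The errors sum to $o_P(1)$, and what remains is the sum in (15).

It remains to bound the martingale part of $\Phi$. Given also $\zeta_j$, the Gaussian Poincaré inequality [14] bounds the variance of the increment by $\omega^2\zeta_j^2\|K_{j-1}\|/d^2$. Adding the variance of (16) over $\zeta_j$, we find

$$\operatorname{Var}(\Phi_j-\Phi_{j-1}\mid\mathcal F_{j-1})\le\frac c{d^2}\Big(1+\|Z\|+(\operatorname{tr}Z/d)^2\Big).$$

These variances sum to $O_P(d^{-1/2})$. A martingale started at zero whose predictable quadratic variation tends to zero in probability tends to zero uniformly in probability. This proves (15).

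We also need tightness. From step $i$ onwards, $Y^i$ is a martingale started at $\zeta_i$. Its increments have conditional variance at most $cK_{j-1}^{ii}/d\le cZ^{ii}/d$. Doob's inequality and Lemmas 1 and 2 give

$$\max_{j\le J}|s_j|^2/d=O_P(1). \tag{17}$$

**Identification of the limit.** There are events, of probability as close to one as we wish, on which (17) is bounded by a constant and the errors in (14) and (15) tend to zero uniformly, for each rational $\omega$. It therefore suffices to prove convergence along any deterministic sequence of trajectories with these properties.

Since $\mu_j+j/d$ is monotone, Helly's theorem shows that every subsequence has a further one along which

$$J/d\to\bar t\in(0,T],\qquad \mu_{\lfloor td\rfloor}\to\bar\mu(t)\in[\delta,1]\quad(t<\bar t).$$

Define $\bar R,\bar\sigma,\bar V$ from $\bar\mu$ by (3). By dominated convergence and Gronwall's inequality, $R_{\lfloor td\rfloor}\to\bar R(t)$ and $F_{\lfloor td\rfloor}\to F(t)$ locally uniformly, where

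$$F(t)=\int_0^t\psi(\bar\sigma)\,dt'-\frac{\omega^2}2\int_0^t(F+1-\bar\mu)\,d\bar V. \tag{18}$$

Let $\nu_t$ be the measure with density $\int_0^tQ(s;\bar\sigma(t'),\bar V(t)-\bar V(t'))\,dt'$. Write $|\nu_t|$ for its mass and $\hat F(t)=\int(e^{\mathrm i\omega s}-1)\,d\nu_t$. The test function vanishes at zero, so Itô's formula for absorbed Brownian motion gives

$$\hat F(t)=\int_0^t\psi(\bar\sigma)\,dt'-\frac{\omega^2}2\int_0^t\big(\hat F+|\nu_{t'}|\big)\,d\bar V. \tag{19}$$

The imaginary parts of (18) and (19) are the same linear equation. Hence $\operatorname{Im}F=\operatorname{Im}\hat F$.

By (17), the measures $d^{-1}\sum_{i\in A_j}\delta_{s_j^i}$ with $j=\lfloor td\rfloor$ are tight on $[0,\infty)$. Any limit point has the same sine transform as $\nu_t$, first at rational $\omega$ and then at all $\omega$ by continuity. It therefore equals $\nu_t$ apart from a possible atom at zero.

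Such an atom does not contribute to $F$, so $F=\hat F$. Subtracting (19) from (18) now shows that $1-\bar\mu(t)=|\nu_t|$ for almost every $t$. This is (5).

By Theorem 1, $\bar\mu=\mu$ almost everywhere. Since $\mu_j+j/d$ is monotone and $\mu$ is continuous, the convergence to $\mu$ is locally uniform on $[0,\bar t)$.

Suppose that $\bar t<T$. Then $\mu_J<\delta$ for large $d$, and $\mu_j\le\mu_J+(J-j)/d$ gives $\mu(\bar t)\le\delta$. This contradicts $\delta<\mu(T)$, so $\bar t=T$.

**Proof of Theorem 2.** For $t<t_*$, choose $T\in(t,t_*)$. The limits above are locally uniform, so they may be evaluated after $N/2+o_P(d)$ entries. This gives (a). The total masses converge to $1-\mu(t)=|\nu_t|$, so there is no atom at zero. This gives (b) for $N_1=N$, and the first moments converge by (17).

For general $N_1$, repeat the derivation of the imaginary part of (15), summing only over $i\le t_1d$. The equation is the same, except that its source term stops at $t_1$. It identifies the limit (6) on $(0,\infty)$. There is no atom at zero, because the measure of the cohort is dominated by that of all firms. The entrants among the first $N_1$ inventions differ from this cohort by $o_P(d)$ firms, which are negligible by (17).

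Finally, $|p|^2$ is nonincreasing in $N$, and $R(t)\to0$ as $t\uparrow t_*$. This gives (c). ∎

## D. The limit equation

**Uniqueness.** Put

$$f(X)=\frac1{\pi\sqrt X\,(1+X)},\qquad S(X)=\int_X^\infty f=\frac2\pi\arctan X^{-1/2}.$$

The right side of (5) is $\int_0^tS(X)\,dt'$, where

$$X=\frac{V(t)-V(t')}{\sigma(t')^2}=\mu(t')^2\int_{t'}^te^{\tau(t')-\tau(v)}\mu(v)^{-3}\,dv .$$

Take two solutions with values in $[\delta,1]$ on a bounded interval, and let $D(t)=\int_0^t|\mu_1-\mu_2|$. Then

$$X_1,X_2\ge(t-t')/c,\qquad |X_1-X_2|\le c\big[(t-t')\,|\mu_1-\mu_2|(t')+D(t)\big].$$

Since $f(X)\le X^{-1/2}$, equation (5) gives $|\mu_1-\mu_2|\le cD$ almost everywhere. By Gronwall's inequality, $D=0$.

**Existence.** From here on $\tau\in[0,\infty)$ is the independent variable, and the exit rate $h$ is the unknown. For a continuous function $h$, set

$$\mu=e^{-\int_0^\tau(1-h)},\qquad \sigma^2=\frac{e^{-\tau}}{\mu^2}=e^{\int_0^\tau(1-2h)},\qquad V=\int_0^\tau\sigma^2,$$

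and for $\tau'<\tau$ set

$$X(\tau',\tau)=\frac{V(\tau)-V(\tau')}{\sigma^2(\tau')},\qquad w_h(\tau',\tau)=e^{\int_{\tau'}^\tau(2-3h)}f\big(X(\tau',\tau)\big).$$

We shall solve

$$h(\tau)=\int_0^\tau w_h(\tau',\tau)\,d\tau'. \tag{20}$$

Note that $-2Xf'(X)/f(X)=(1+3X)/(1+X)$. The derivative of $\log w_h$ when $h$ is varied in a direction $k$ is therefore

$$-\int_{\tau'}^\tau\Gamma(\tau',v,\tau)\,k(v)\,dv,\qquad \Gamma=3-\frac{1+3X}{1+X}\cdot\frac{V(\tau)-V(v)}{V(\tau)-V(\tau')}, \tag{21}$$

where $X=X(\tau',\tau)$. We have $0<\Gamma\le3$. Integrating along the segment between two functions gives

$$w_{h_1}\le w_{h_2}\exp\Big(3\int_{\tau'}^\tau(h_2-h_1)_+\Big). \tag{22}$$

For nonnegative functions it follows that

$$w_h\le w_0,\qquad |w_{h_1}-w_{h_2}|\le3w_0\int_0^\tau|h_1-h_2| .$$

Also $\int_0^\tau w_0\,d\tau'=\frac2\pi\sqrt{e^\tau-1}$. Picard iteration therefore converges on every bounded interval. It gives a continuous nonnegative solution of (20) with $h(0)=0$. Write $w=w_h$ for this solution.

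We have $\mu(\tau')\,\partial_v\big[1-S(X(\tau',v))\big]=\mu(v)\,w(\tau',v)$. By Fubini's theorem and (20),

$$\int_0^\tau\mu(\tau')\,S\big(X(\tau',\tau)\big)\,d\tau'=\int_0^\tau\mu\,(1-h)=1-\mu(\tau). \tag{23}$$

In the time $t=\int_0^\tau\mu$, this is (5), and $d\mu/dt=h-1$.

**Monotonicity.** The next proof adapts to a nonlinear equation the classical argument for positivity of the resolvent of a log-convex Volterra kernel [16].

**Lemma 4.** *For all $\tau>0$, we have $0<h'(\tau)\le w(0,\tau)$.*

*Proof.* Write (20) as $h(\tau)=\int_0^\tau w(\tau-r,\tau)\,dr$. For fixed $r$, the integrand involves $h$ only through its primitive. It is thus continuously differentiable in $\tau$, with a logarithmic derivative that is bounded for $0<r\le\tau$ when $\tau$ is bounded. Hence $h$ is $C^1$ on $(0,\infty)$, and $h'=O(\tau^{-1/2})$ near zero.

Shifting both arguments of $w$ amounts to varying $h$ in the direction $h'$. By (21), the function $z(\tau)=h'(\tau)/w(0,\tau)$ satisfies

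$$z(\tau)=1-\int_0^\tau L(v,\tau)h'(v)\,dv,\qquad L(v,\tau)=\int_0^v\frac{w(\tau',\tau)}{w(0,\tau)}\,\Gamma(\tau',v,\tau)\,d\tau'. \tag{24}$$

Here $0\le L(v,\tau)\le3h(\tau)/w(0,\tau)$, so $z(0+)=1$.

We claim that $L(v,\tau)$ is nonincreasing in $\tau\ge v$. Both fractions in (21) are nonnegative and nondecreasing in $\tau$, so $\Gamma$ is nonincreasing. Up to a factor independent of $\tau$, the ratio $w(\tau',\tau)/w(0,\tau)$ equals

$$\sqrt{\frac{V(\tau)}{V(\tau)-V(\tau')}}\cdot\frac{1+V(\tau)}{\sigma^2(\tau')-V(\tau')+V(\tau)} .$$

The first factor is nonincreasing. So is the second, provided that $\sigma^2(\tau')-V(\tau')\le1$. This inequality holds because $\sigma^2-V$ starts at $1$ and has derivative $-2h\sigma^2\le0$. The claim follows.

Suppose that $z$ has a first zero $\tau_1$. For $\tau<\tau_1$ close to $\tau_1$, the claim and (24) give

$$0<z(\tau)=z(\tau)-z(\tau_1)\le\int_\tau^{\tau_1}L(v,\tau_1)h'(v)\,dv\le c\int_\tau^{\tau_1}z(v)\,dv .$$

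Gronwall's inequality, applied backwards from $\tau_1$, forces $z=0$ there, a contradiction. So $z>0$ everywhere, and then (24) gives $z\le1$. ∎

## E. The critical exponent

By Lemma 4, $h$ increases strictly to a limit $h_*$. Equation (23) gives $\mu\le1$, which forces $h_*\le1$.

For a constant function $k$, the kernel $w_k$ depends only on the age $r=\tau-\tau'$. Put

$$\Psi(k)=\int_0^\infty e^{(2-3k)r}f\Big(\int_0^re^{(1-2k)v}\,dv\Big)\,dr .$$

By (22), $\Psi$ is nonincreasing. For $k>1/2$ the argument of $f$ tends to a finite positive limit, so $\Psi(k)$ is finite exactly when $k>2/3$.

Since $h\le h_*$, (22) gives $w\ge w_{h_*}$. Letting $\tau\to\infty$ in (20), we get $h_*\ge\Psi(h_*)$, and hence $h_*>2/3$.

Choose $k\in(2/3,h_*)$. The function $(k-h)_+$ has bounded support, so (22) gives $w\le c\,w_k$. For fixed $r$ we have $w(\tau-r,\tau)\to w_{h_*}(0,r)$. Dominated convergence now yields

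$$h_*=\Psi(h_*).$$

Write $h_*=1-a$ and $\lambda=1-2a$. The substitution $x=1-e^{-\lambda r}$ turns this equation into (8). Its root is unique because $\Psi$ is nonincreasing. Moreover,

$$\Psi(3/4)=\frac1{\pi\sqrt2}\int_0^1\frac{dx}{\sqrt{x(1-x)}\,(x+1/2)}=\sqrt{2/3}>3/4 .$$

Hence $h_*>3/4$. Since $\Gamma>0$, $\Psi$ is strictly decreasing where it is finite, and so $h_*<\sqrt{2/3}$. These are the stated bounds on $a$.

**Proof of Theorem 1 and Theorem 3(a).** By Lemma 4, $h'(\tau)\le w(0,\tau)\le c\,w_k(0,\tau)$, which decays exponentially. Thus $h_*-h$ is integrable. For some $\kappa>0$ it follows that

$$\mu\sim\kappa e^{-a\tau},\qquad \sigma\sim\kappa^{-1}e^{-\lambda\tau/2}\qquad(\tau\to\infty). \tag{25}$$

So $t_*=\int_0^\infty\mu\,d\tau$ is finite, and

$$t_*-t\sim\frac\mu a,\qquad R=e^{-\tau}\sim\Big(\frac{a(t_*-t)}\kappa\Big)^{1/a}.$$

The slope $d\mu/dt=h-1$ increases strictly from $-1$ to $-a$. Together with Appendix D, this proves both statements. ∎

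**Proof of Theorem 3(b).** Since $h<1-a$, we have $\mu<e^{-a\tau}$ for $\tau>0$, and so $t_*<1/a$. For the same reason, $X(\tau',\infty)>1/\lambda$. Letting $\tau\to\infty$ in (23) gives

$$1=\int_0^\infty\mu(\tau')\,S\big(X(\tau',\infty)\big)\,d\tau'<t_*\,\frac2\pi\arctan\sqrt\lambda . \tag{26}$$

Finally, $\lambda<1$ implies $\arctan\sqrt\lambda<\pi/4$. ∎

**Proof of Theorem 3(c).** By (4), $Q(s;\sigma,W)\le1/s$. Dominated convergence and scaling give

$$Q_t(s)\to Q_*(s)=\int_0^\infty\frac{\mu(\tau)}{\sigma(\tau)}\,Q\Big(\frac s{\sigma(\tau)};1,X(\tau,\infty)\Big)\,d\tau .$$

This density has mass one, by the equality in (26).

By (25), $X(\tau,\infty)\to1/\lambda$, so $X(\tau,\infty)$ stays in a compact subset of $(0,\infty)$. On that set, $Q(y;1,X)\le c\,y\,e^{-y^2/c}$.

Substitute $\tau=v+\frac2\lambda\log\frac1s$ and divide by $s^{2a/\lambda-1}$. By (25), as $s\to0$ the integrand converges for each real $v$ to

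$$\kappa^2e^{(\lambda/2-a)v}\,Q\big(\kappa e^{\lambda v/2};1,1/\lambda\big)>0 .$$

It is bounded by $c\,e^{(\lambda-a)v}\exp(-e^{\lambda v}/c)$, which is integrable on $\mathbb R$ because $a<\lambda$. Hence $Q_*(s)\sim c_2s^{2a/\lambda-1}$, and $2a/\lambda-1=-(1-4a)/(1-2a)$. ∎

## F. Other utilities with nearly uniform endowments

Let $u$ be increasing, strictly concave and $C^2$, with $u''(\bar x)<0$. Take the endowment $\bar x\mathbf 1-\eta b$, and fix $C$ and $N$. We show that almost surely, for all small $\eta>0$, the first $N$ active sets are those of the quadratic economy. The scales divided by $\eta$ converge to the quadratic ones.

Divide the scales by $\eta$, so that consumption is $\bar x\mathbf 1-\eta p$ with $p$ as in (1). Since $\sum_cp^c=0$, the convex functions

$$\frac{U(\bar x\mathbf 1)-U(\bar x\mathbf 1-\eta p)}{\eta^2\,|u''(\bar x)|}$$

converge to $|p|^2/2$ locally uniformly on $H$, together with their gradients.

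We argue by induction on the inventions. Until the process stops, the available technologies are linearly independent. The limiting objective is then strictly convex in the scales, so the minimizers converge.

In the quadratic economy, almost surely every available firm has either $s_i>0$ or $q_i\cdot p<0$. Indeed, for a fixed set $A$ with $|A|<d$ and $i\notin A$, the component of $b$ orthogonal to the technologies in $A$ is nonzero and independent of $q_i$. Both strict inequalities persist for small $\eta$, so the active sets agree. ∎
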